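\documentclass{aa}

\usepackage[tbtags,fleqn]{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}

\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\diff}{\mathrm d}
\newcommand{\Ft}{\mathcal F}
\newcommand{\Pw}{\mathcal P}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Moving averages of clumpy data: small-scale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\abstract{%
  Irregularly sampled fields are commonly mapped with a normalized
  moving average, and the noise of the map is expected to be as smooth
  as the weight function.  We test this expectation for the noise due
  to measurement errors, when the locations form a Poisson process on
  the whole of $\mathbb R^M$ with a density bounded above and away
  from zero.  For a Gaussian weight, and a density with a uniform
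  large-scale mean, the noise power at wavenumber $k \to \infty$ is
  neither Gaussian nor exponential: it equals $\exp[-(c + o(1))
  k^{M/(M+1)}]$, and we obtain $c$ exactly.  For every even,
  continuous, strictly positive weight bounded by an integrable power
  law, we then determine the exponential damping rate of the noise
  power (in an integrated sense) and find that it does not depend on
  the density.  Among the isotropic weights of this class with a given
  full width at half maximum, the hyperbolic secant is the only one
  that gives the fastest damping.}

\maketitle

\section{Introduction}
\label{sec:introduction}

A map built from a catalogue is seldom the end of an analysis.  It is
differentiated in order to find peaks, sampled on a grid, or Fourier
transformed, and these operations are sensitive to the noise left on
small scales.  The usual precaution is to use a very smooth weight
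function, most often a Gaussian.

Given measurements $\hat f_n$ at locations $\vec\theta_n$, the
standard map is the moving average
\begin{equation}
  \label{eq:map}
  \tilde f(\vec\theta) = \frac{\sum_n \hat f_n \, w(\vec\theta -
  \vec\theta_n)}{\sum_n w(\vec\theta - \vec\theta_n)} \; .
\end{equation}
For random locations, its average and covariance were calculated by
\citet{LS01, LS02}.  The same authors then allowed for finite fields
and for non-uniform densities and errors \citep[hereafter
LS03]{LS03}.  The covariance is the sum of a term $T_\sigma$ due to
the errors and of a Poisson term $T_\mathrm{P}$.  When the density is
uniform and high, $T_\sigma$ reduces to the autocorrelation of $w$
[LS03, Eq.~(54)].  A Gaussian weight of dispersion $a$ then gives a
noise power proportional to $\e^{-a^2 k^2}$, which is the form used in
weak lensing \citep{vW00}.

These works leave open the behavior at large $k$ when the density is
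held fixed.  The denominator of Eq.~\eqref{eq:map} is random, and a
ratio of two smooth functions can be much less smooth than either.
We therefore ask how smooth the map really is, and which weight
function makes it smoothest.  We work under the following hypotheses:
\begin{enumerate}
\item The errors $\hat f_n - f(\vec\theta_n)$ are independent, with
  zero mean and bounded variance $\sigma^2(\vec\theta_n) > 0$.
\item The locations are a Poisson process on $\mathbb R^M$ whose
  density satisfies $0 < \rho_- \leq \rho(\vec\theta) \leq \rho_+ <
  \infty$.
\item The weight $w$ is even, continuous, strictly positive, and
  $O\bigl( |\vec\theta|^{-M-\delta} \bigr)$ at infinity for some
  $\delta > 0$.
\end{enumerate}
We obtain three results, collected in Sect.~\ref{sec:summary}.
(\textit{i\/}) For a Gaussian weight, and a density with a uniform
large-scale mean, the noise power has a stretched exponential tail
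with an explicit constant.  (\textit{ii\/}) For any weight, the
exponential damping rate of the power, defined in Eq.~\eqref{eq:ell},
is fixed by the widest complex strip in which $w$ has a positive real
part.  (\textit{iii\/}) This rate is limited by the width of $w$, and
the hyperbolic secant is the only isotropic weight that reaches the
limit.

The closest earlier result that we know of is due to \citet{Ciosek},
in a study of the calibration of predictors.  They showed that a
normalized smoothing with a hyperbolic secant (or a product of two)
is analytic in a strip, because its denominator has no zeros there,
and they noted that the argument does not automatically extend to a
Gaussian.  Section~\ref{sec:sufficient} applies that idea to a general
weight.  The converse, the optimality of the hyperbolic secant, and
the solution of the Gaussian case are, to our knowledge, new.  We also
borrow two ideas from physics.  In turbulence, the far tail of a
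spectrum is attributed to rare regions and to complex singularities
close to the real domain \citep{Kraichnan, FM81}.  In disordered
solids, spectral tails are found by balancing the effect of a void
against its probability \citep{Lifshitz}.

The three results are derived in Sect.~2, with some estimates deferred
to Appendix~A.  Their consequences for the average map and for the
two-point correlation function are the subject of Sect.~3, and Sect.~4
contains our conclusions.

\section{Main results}
\label{sec:main-results}

\subsection{Noise power}
\label{sec:noise-power}

We write $\Ft[g](\vec k) = \int g(\vec x) \e^{\ii \vec k \cdot \vec x}
\, \diff^M x$.  Besides elementary complex analysis \citep{Rudin}, we
need two standard tools.
\begin{itemize}
\item The Mecke formula \citep[Chap.~4]{LP17}.  Let $F \geq 0$ depend
  on $N$ points and on the catalogue $\Pi = \{ \vec\theta_n \}$.  The
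  average of the sum of $F$ over all $N$-tuples of distinct objects is
  \begin{equation}
    \label{eq:mecke}
    \int \bigl\langle F\bigl( \vec\phi_1, \dotsc, \vec\phi_N; \Pi \cup
    \{ \vec\phi_j \} \bigr) \bigr\rangle \prod_{j=1}^N
    \rho(\vec\phi_j) \, \diff^M \phi_j \; .
  \end{equation}
\item The Paley--Wiener theorem \citep[Chap.~VI]{Katznelson}.  For $g
  \in L^2(\mathbb R)$, the function $\e^{h|k|} \Ft[g]$ is in $L^2$ if
  and only if $g$ extends holomorphically to $|\im z| < h$ with
  bounded $L^2$ norms on horizontal lines.  The transform of $g(t +
  \ii h')$, for $|h'| < h$, is then $\e^{k h'} \Ft[g]$.
\end{itemize}

Let us add to the catalogue an object at a fixed position
$\vec\theta_0$, and set $w_n(\vec x) \equiv w(\vec x - \vec\theta_n)$.
The response of the map to this object is
\begin{equation}
  \label{eq:p}
  p(\vec x) \equiv \frac{w_0(\vec x)}{Z(\vec x)} \; , \qquad
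  Z(\vec x) \equiv \sum_{n \geq 0} w_n(\vec x) \; .
\end{equation}
By hypotheses 2 and 3, the sum almost surely converges locally
uniformly.  The average $\langle p \rangle$ is the effective weight
$w_\mathrm{eff}$ of LS03, and Eq.~\eqref{eq:mecke} gives their
Eq.~(26) in the form
\begin{equation}
  \label{eq:Tsigma}
  T_\sigma = \int \bigl\langle p(\vec\theta_A) p(\vec\theta_B)
  \bigr\rangle \sigma^2(\vec\theta_0) \rho(\vec\theta_0) \, \diff^M
  \theta_0 \; .
\end{equation}
Thinning the catalogue to the uniform density $\rho_-$ can only
increase $p$.  The normalization of the effective weight [LS03,
Eq.~(32)] thus gives $\bigl\langle \int p^2 \bigr\rangle \leq
\bigl\langle \int p \bigr\rangle \leq 1/\rho_-$, and we can define the
\textit{noise power}
\begin{equation}
  \label{eq:P}
  \Pw(\vec k) \equiv \bigl\langle | \Ft[p](\vec k) |^2 \bigr\rangle
  \; ,
\end{equation}
which is integrable in $\vec k$.  If $\rho$ and $\sigma$ are constant,
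$\rho \sigma^2 \Pw$ is the power spectrum associated with $T_\sigma$.
In general $\Pw$ depends on $\vec\theta_0$, and $\rho \sigma^2 \Pw$ is
the power supplied, per unit volume, by the errors made at that
position.

For a unit vector $\vec e$, we define the \textit{damping length}
\begin{equation}
  \label{eq:ell}
  \ell(\vec e) \equiv \sup \biggl\{ h \geq 0 : \int \e^{2 h |\vec k
  \cdot \vec e|} \, \Pw(\vec k) \, \diff^M k < \infty \biggr\} \; .
\end{equation}
For example, a power proportional to $\e^{-2 \ell |\vec k|}$ has
damping length $\ell$.  Below, $c$ and $K$ are positive constants that
may change from line to line, and $\omega$ is the volume of the unit
ball.

\subsection{Gaussian weight: upper limit}
\label{sec:upper}

In this subsection and the next we take $w = \exp\bigl(
-|\vec\theta|^2 / 2a^2 \bigr)$.  We also assume that the density has a
\textit{uniform mean\/} $\bar\rho$, that is,
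\begin{equation}
  \label{eq:mean}
  \lim_{R \to \infty} \frac{1}{\omega R^M} \int_{|\vec\theta - \vec x|
  < R} \rho(\vec\theta) \, \diff^M \theta = \bar\rho
  \quad \text{uniformly in $\vec x$} \; .
\end{equation}
Constant and periodic densities have this property.

A simple picture suggests the answer.  Consider two objects at
opposite ends of a diameter of an empty ball of radius $R$.  At a
distance $t$ from the center along that diameter, one of them receives
the share $1 / \bigl( 1 + \e^{2Rt/a^2} \bigr)$ of their joint weight.
This is a step whose power falls as $\e^{-\pi a^2 k / R}$.  Larger
voids give sharper steps but are rarer, which leads us to
\begin{equation}
  \label{eq:Phi}
  \Phi(k) \equiv \min_{R > 0} \biggl[ \frac{\pi a^2 k}{R} + \bar\rho
  \omega R^M \biggr] \; .
\end{equation}
The minimum is at $R_k = (\pi a^2 k / M \bar\rho \omega)^{1/(M+1)}$.
We now prove that $-\ln \Pw / \Phi \to 1$.  All estimates are uniform
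in $\vec\theta_0$ and in the direction of $\vec k$.

We set $a = 1$, $\vec k = k \vec e$, and $u_n \equiv \vec\theta_n
\cdot \vec e$.  Along each line parallel to $\vec e$, the response has
the meromorphic continuation
\begin{equation}
  \label{eq:cont}
  p(\vec x + z \vec e) = \frac{w_0(\vec x) \e^{z u_0}}{\sum_{n \geq 0}
  w_n(\vec x) \e^{z u_n}} \; .
\end{equation}
Fix $0 < \varepsilon \leq 1/10$ and let $\kappa = \cos[(1 -
\varepsilon) \pi / 2]$.  Divide space into closed unit cubes $q$ with
an edge parallel to $\vec e$.  Let $r_q$ be the smallest positive
integer $r$ such that, for every $\vec x \in q$, the objects farther
than $r$ from $\vec x$ carry at most a fraction $\kappa/4$ of $Z(\vec
x)$.  For $\vec x \in q$ and $0 \leq h \leq h_q \equiv (1 -
\varepsilon) \pi / 2 r_q$ we have
\begin{equation}
  \label{eq:re}
  \re \sum_{n \geq 0} \frac{w_n(\vec x)}{Z(\vec x)} \e^{\ii h (u_n -
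  \vec x \cdot \vec e)} \geq \Bigl( 1 - \frac{\kappa}{4} \Bigr) \kappa
  - \frac{\kappa}{4} \geq \frac{\kappa}{2} \; .
\end{equation}
Hence there is no pole up to the height $h_q$, and $|p(\vec x + \ii h
\vec e)| \leq 2 p(\vec x) / \kappa$.

Let $m_q \leq 1$ be the maximum of $p$ on $q$, and $D_q$ the distance
from $\vec\theta_0$ to the center of $q$.  If $D_q$ is large and some
object lies within $D_q/2$ of the center, then $m_q \leq
\e^{-D_q^2/4}$.  There is no such object with probability at most
$\exp(-c D_q^M)$.  Thus
\begin{equation}
  \label{eq:mq}
  \langle m_q^2 \rangle^{1/2} \leq K \e^{-c D_q} \; ,
\end{equation}
and $\sum_q m_q$ is almost surely finite.  On each line we can
therefore move the Fourier integral onto the staircase that has height
$h_q$ above the cube $q$.  A horizontal piece contributes at most
$(2/\kappa) m_q \e^{-k h_q}$.  A vertical piece contributes at most
$1/k$ times the same quantity, taken for the lower of the two adjacent
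steps.  For $k \geq 1$ we obtain
\begin{equation}
  \label{eq:stair}
  | \Ft[p](\vec k) | \leq \frac{6}{\kappa} \sum_q m_q \e^{-k h_q} \; .
\end{equation}

It remains to estimate $r_q$.  For large $r$, the ball of radius $(1 -
\varepsilon) r$ concentric with $q$ is empty with probability at most
$\exp[-(1 + o(1)) (1 - \varepsilon)^M \bar\rho \omega r^M]$.  If it is
not empty, then $\ln Z \geq -[(1 - \varepsilon) r + \sqrt M]^2 / 2$ on
$q$.  On the other hand, the objects farther than $r$ from $\vec x \in
q$ have total weight at most $\e^{-(1 - \varepsilon) r^2 / 2} X_q$,
where
\begin{equation}
  \label{eq:X}
  X_q \equiv \sum_{n \geq 0} \chi(\vec\theta_n) \; , \qquad
  \chi(\vec\theta) \equiv \max_{\vec x \in q} \e^{-\varepsilon |\vec x
  - \vec\theta|^2 / 2} \; .
\end{equation}
In this case $r_q > r$ requires $X_q \geq \e^{c r^2}$.  Since $\langle
\e^{X_q} \rangle \leq \exp\bigl[ 1 + \rho_+ \int (\e^\chi - 1) \bigr]
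\leq K$, that event has probability at most $K \exp(-\e^{c r^2})$.  It
follows that, for all $r$,
\begin{equation}
  \label{eq:rq}
  \Pr(r_q = r) \leq K \exp\bigl[ -(1 - \varepsilon)^{M+1} \bar\rho
  \omega r^M \bigr] \; .
\end{equation}
Summing over $r$ and using Eq.~\eqref{eq:Phi}, we find
\begin{equation}
  \label{eq:hq}
  \bigl\langle \e^{-2 k h_q} \bigr\rangle \leq K \e^{-(1 -
  \varepsilon)^{M+2} \Phi(k)} \sum_{r \geq 1} \e^{-c r^M} \; .
\end{equation}
We now apply Minkowski's inequality to Eq.~\eqref{eq:stair}, using
Eq.~\eqref{eq:hq} for the cubes with $D_q \leq k$ and
Eq.~\eqref{eq:mq} for the others:
\begin{equation}
  \label{eq:upper}
  \Pw^{1/2} \leq K k^M \e^{-(1 - \varepsilon)^{M+2} \Phi(k) / 2} + K
  \e^{-c k} \; .
\end{equation}
Since $\ln k \ll \Phi(k) \ll k$ and $\varepsilon$ is arbitrary,
$\liminf (-\ln \Pw / \Phi) \geq 1$.

\subsection{Gaussian weight: lower limit}
\label{sec:lower}

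We must now show that the step inside a void is not cancelled, in the
Fourier integral, by the rest of the map.  Let $R = R_k$, so that $k
\propto R^{M+1}$, and let $R_1 = (1 + \varepsilon) R$.  We choose the
origin so that $\vec\theta_0 = -R \vec e$, and we call
\textit{outer\/} the objects with $|\vec\theta_n| \geq R_1$.  Let $E$
be the following event:
\begin{itemize}
\item[(a)] Apart from $\vec\theta_0$, the ball $|\vec\theta| < R_1$
  contains a single object $\vec\theta_1$, and $|\vec\theta_1 - R \vec
  e| \leq k^{-3}$.
\item[(b)] Every point $\vec y$ with $|\vec y| \geq R_1$ has an outer
  object within the distance $\ln^2 |\vec y|$.
\item[(c)] For every $r \geq R_1$, at most $r^{M+2}$ outer objects lie
  within $r$ of the origin.
\end{itemize}
We show in Appendix~\ref{sec:probability} that
\begin{equation}
  \label{eq:PrE}
  \Pr(E) \geq c k^{-3M} \exp\bigl[ -(1 + o(1)) \bar\rho \omega R_1^M
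  \bigr] \; .
\end{equation}
From now on $E$ is assumed to occur.  Error terms refer to $k \to
\infty$, and are uniform in the position and in the catalogue.

By (b), $p(\vec x) \leq \e^{-|\vec x|^2/4}$ for $|\vec x| \geq k$.
Hence, with an error $O(\e^{-c k^2})$, we can restrict the Fourier
integral to the cylinder of axis $\vec e$, radius $k$, and half-length
$k$ centered on the origin.  For $\vec x$ in the cylinder, let $W(\vec
x) = \sum_{n \geq 2} w_n(\vec x)$ be the weight of the outer objects.
Let $\vec y(\vec x)$ be a point of the region $|\vec\theta| \geq R_1$
closest to $\vec x$, at distance $d = \max(R_1 - |\vec x|, 0)$.
Appendix~\ref{sec:outer} shows that
\begin{align}
  \label{eq:W}
  & \ln W(\vec x) = -d^2 / 2 + O(R \ln^2 R) \; , \\
  \label{eq:spread}
  & \sum_{n \geq 2} w_n(\vec x) \, |\vec\theta_n - \vec y(\vec x)|
  \leq 2 R^{2/3} W(\vec x) \quad \text{if $|\vec x| \geq
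  \dfrac{\varepsilon R}{3}$} \; .
\end{align}
We will raise the path of integration to the height $H \equiv 2\pi /
3R$, and so we need to locate the poles below it.

\subsubsection{Away from the mid-plane}

We claim that, in the cylinder,
\begin{equation}
  \label{eq:side}
  | p(\vec x + \ii h \vec e) | \leq 10 \, p(\vec x) \quad \text{if
  $|\vec x \cdot \vec e| \geq 1/R$, $0 \leq h \leq H$} \; .
\end{equation}
At $z = \ii h$, the denominator of Eq.~\eqref{eq:cont} is
\begin{equation}
  \label{eq:three}
  w_0 \e^{\ii h u_0} + w_1 \e^{\ii h u_1} + W \e^{\ii h \vec y \cdot
  \vec e} + o(Z) \; .
\end{equation}
This follows from Eq.~\eqref{eq:spread} if $|\vec x| \geq \varepsilon
R / 3$.  It also holds for smaller $|\vec x|$, where $d \geq R + 2
\varepsilon R / 3$ and Eq.~\eqref{eq:W} gives $W = o(w_0)$.

If $|\vec x| \geq R_1$, then Eq.~\eqref{eq:W} gives $w_0 + w_1 =
o(W)$, so the expression \eqref{eq:three} has modulus $(1 + o(1)) Z$.
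If $|\vec x| < R_1$ and $\vec x \cdot \vec e \leq -1/R$, then $w_1 /
w_0 \leq \e^{-2} + o(1) < 1/6$, and both $u_0$ and $\vec y \cdot \vec
e$ lie in $[-R_1, 0]$.  We multiply the expression \eqref{eq:three} by
$\e^{\ii h R_1 / 2}$ and use $\cos(H R_1 / 2) > 0.4$.  The real part
of the product is at least
\begin{equation}
  0.4 \, (w_0 + W) - w_1 - o(Z) \geq 0.2 \, Z - o(Z) \; .
\end{equation}
The case $\vec x \cdot \vec e \geq 1/R$ is the same with the objects
$0$ and $1$ exchanged.  This proves Eq.~\eqref{eq:side}.

\subsubsection{Near the mid-plane}

We now label each line of the cylinder by its point $\vec x$ with
$\vec x \cdot \vec e = 0$, and set $s = |\vec x| / R$.  Let $\zeta = R
z$ range over the box $|\re \zeta| \leq 1$, $0 \leq \im \zeta \leq
2\pi/3$.  By (a), $w_1(\vec x) / w_0(\vec x) = 1 + O(k^{-2})$.
Equation~\eqref{eq:cont} becomes $p = \e^{-\zeta} / G(\zeta)$, with
\begin{align}
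  \label{eq:G}
  & G(\zeta) = 2 \cosh \zeta + \beta \, b(\zeta) + O(k^{-2}) \; , \\
  & \beta \equiv \frac{W(\vec x)}{w_0(\vec x)} \; , \qquad
  b(\zeta) \equiv \sum_{n \geq 2} \frac{w_n(\vec x)}{W(\vec x)}
  \e^{\zeta u_n / R} \; .
\end{align}
Put $t = \re z$.  Then $|b(\zeta)| \leq b(\re \zeta) = \e^{t^2/2}
W(\vec x + t \vec e) / W(\vec x)$, and Eq.~\eqref{eq:W} gives
\begin{equation}
  \label{eq:beta}
  \frac{2}{R^2} \ln \bigl[ \beta \, b(\re \zeta) \bigr] = 1 + s^2 -
  \bigl[ \max(1 + \varepsilon - s, 0) \bigr]^2 + o(1) \; .
\end{equation}
The main term increases strictly with $s$ and vanishes at $s_* =
\varepsilon (2 + \varepsilon) / (2 + 2 \varepsilon) > \varepsilon /
2$.  Fix $0 < \eta < \varepsilon / 6$.  If $s > s_* - \eta$, then
Eq.~\eqref{eq:spread} applies at $\vec x + t \vec e$, where $\vec y
\cdot \vec e = o(1)$.  It gives $|b'(\zeta)| \leq 3 R^{-1/3} b(\re
\zeta)$.  Since $b(0) = 1$, on these lines $b = 1 + o(1)$ throughout
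the box.

In the box, $2 \cosh \zeta$ has only the simple zero $\ii \pi / 2$,
and on its boundary $|2 \cosh \zeta| \geq 1$.  There are three kinds
of lines.
\begin{enumerate}
\item $s \leq s_* - \eta$.  Here $\beta b = O(\e^{-c R^2})$, so $G = 2
  \cosh \zeta + O(k^{-2})$.  By Rouch\'e's theorem, $\e^{-\zeta} / G$
  has a single pole in the box.  It lies at $\ii \pi / 2 + O(k^{-2})$
  and has residue $-1/2 + o(1)$.  Its contribution to $\int p \,
  \e^{\ii k z} \, \diff z$ is
  \begin{equation}
    \label{eq:residue}
    -\bigl( 1 + o(1) \bigr) \frac{\ii \pi}{R} \, \e^{-\pi k / 2R} \; .
  \end{equation}
\item $s > s_* - \eta$ and $\beta \leq 1/2$.  By Eq.~\eqref{eq:beta}
  we then have $s < s_* + \eta$.  Since $|G - 2 \cosh \zeta| \leq
  0.6$, there is again one simple pole.  Its residue is bounded by an
  absolute constant, because $|G| \geq 0.4$ on the boundary of the
  box.  For $\im \zeta \leq \pi/2$ we have $\re G \geq 2 \cos(\im
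  \zeta) - O(k^{-2})$, so the pole has $\im \zeta \geq \pi / 2 -
  O(k^{-2})$.  In modulus, its contribution is therefore at most an
  absolute constant times the expression \eqref{eq:residue}.
\item $s > s_* - \eta$ and $\beta > 1/2$.  For $\im \zeta \leq \pi/2 +
  0.1$ we have $\re G \geq 0.45 - 2 \cosh(1) \sin(0.1) > 0.1$, so
  there is no pole up to this height.
\end{enumerate}

On each line we replace the segment $[-k, k]$ by the other three sides
of the rectangle of height $H$.  On lines of the third kind we let the
top side dip to the height $(\pi/2 + 0.1)/R$ for $|t| \leq 1/R$.  The
sides at $t = \pm k$ contribute $O(\e^{-k^2/4})$, by
Eq.~\eqref{eq:side}.  On the rest of the path $p$ is bounded and $\im
z \geq (\pi/2 + 0.1)/R$.  After integration over all lines, the paths
thus contribute $O\bigl( k^M \e^{-(\pi/2 + 0.1) k / R} \bigr)$.  Since
$k/R \propto R^M$, this is smaller than $\e^{-\pi k / 2R}$ by more
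than any power of $k$.

Only the poles are left.  Those of the first kind add in phase.  The
cross-section filled by lines of the second kind is at most $[(s_* +
\eta)/(s_* - \eta)]^{M-1} - 1$ times that filled by lines of the first
kind.  (For $M = 1$ there is a single line, of the first kind.)
Taking $\eta$ small enough, we obtain $|\Ft[p](\vec k)| \geq c R^{M-2}
\e^{-\pi k / 2R}$ on $E$.  Together with Eq.~\eqref{eq:PrE}, this
gives
\begin{equation}
  \label{eq:lower}
  -\ln \Pw \leq \bigl( 1 + o(1) \bigr) \biggl[ \frac{\pi k}{R} + (1 +
  \varepsilon)^M \bar\rho \omega R^M \biggr] \; .
\end{equation}
Letting $\varepsilon \to 0$, we conclude that $\limsup (-\ln \Pw /
\Phi) \leq 1$.

\subsection{Arbitrary weight: a sufficient condition}
\label{sec:sufficient}

The Gaussian thus has zero damping length, and we look for weights
that do better.  We return to hypotheses 1--3 and drop
Eq.~\eqref{eq:mean}.  Given $\vec e$, we say that $w$ is
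\textit{positive up to the height $h$\/} if, for every $\vec\theta$,
the function $t \mapsto w(\vec\theta + t \vec e)$ extends
holomorphically, with positive real part, to the strip $|\im z| < h$.

Let $g$ be one of these extensions, and set $\xi = \pi z / 2h$.  The
variable $\lambda = \tanh(\xi/2)$ maps the strip onto the unit disk.
By Herglotz's theorem, a holomorphic function on the disk that has
positive real part and is real at $0$ is a positive mixture of the
kernels $(\e^{\ii \varphi} + \lambda) / (\e^{\ii \varphi} - \lambda)$.
Since $g$ is real on the real axis, we can average the kernels for
$\pm\varphi$, obtaining $(1 - \lambda^2) / (1 - 2 \lambda \cos\varphi
+ \lambda^2)$.  With $\tau = \cos\varphi$, this means that
\begin{equation}
  \label{eq:herglotz}
  g(z) = \int_{[-1,1]} \frac{\diff \mu(\tau)}{\cosh \xi - \tau \sinh
  \xi}
\end{equation}
for a finite positive measure $\mu$.  At $\xi = u + \ii v$ the
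denominator is $A \cos v + \ii B \sin v$, where $A = \cosh u - \tau
\sinh u$ and $B = \sinh u - \tau \cosh u$.  As $|B| \leq A$, its
modulus lies between $A \cos v$ and $A$.  Hence, for $|h'| < h$ and $v
= \pi h' / 2h$,
\begin{equation}
  \label{eq:harnack}
  \re g(t + \ii h') \geq g(t) \cos v \; , \qquad
  |g(t + \ii h')| \leq \frac{g(t)}{\cos v} \; .
\end{equation}
We apply these inequalities to every $w_n$.  The second shows that $Z$
extends holomorphically to the strip, and the first that it has no
zeros there.  Together they give
\begin{equation}
  \label{eq:strip}
  | p(\vec x + \ii h' \vec e) | \leq p(\vec x) / \cos^2 v \; .
\end{equation}
The theorems of Paley--Wiener and Plancherel now yield
\begin{equation}
  \label{eq:damped}
  \int \cosh(2 h' \vec k \cdot \vec e) \, \Pw(\vec k) \, \diff^M k
  \leq \frac{1}{\cos^4 v} \int \Pw(\vec k) \, \diff^M k \; .
\end{equation}
Thus $\ell(\vec e) \geq h$ whenever $w$ is positive up to the height
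$h$.

\subsection{Arbitrary weight: the converse}
\label{sec:necessary}

Suppose now that the integral in Eq.~\eqref{eq:ell} is finite for some
$h > 0$, and call $\Sigma$ the strip $|\im z| < h$.  We show that $w$
is positive up to the height $h$.  No differentiability of $w$ is
assumed.

By the theorems of Plancherel (in the directions orthogonal to $\vec
e$), Fubini, and Paley--Wiener, there is a line parallel to $\vec e$
along which $p$ almost surely extends holomorphically to $\Sigma$.  We
put the origin on this line, and write
\begin{equation}
  \label{eq:U}
  U(t) \equiv \frac{1}{p(t \vec e)} = 1 + \sum_{n \geq 1}
  r_{\vec\theta_n}(t) \; , \quad
  r_{\vec\phi}(t) \equiv \frac{w(t \vec e - \vec\phi)}{w_0(t \vec e)}
  \; .
\end{equation}
Almost surely, $U$ has a meromorphic extension to $\Sigma$ without
zeros.  Equation~\eqref{eq:mecke}, applied to the indicator of the
exceptional catalogues, shows that this remains true when $N$ objects
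are added at almost any positions.  We can therefore fix one catalogue
such that, for every $N \geq 0$ and almost every $(\vec\phi_1, \dotsc,
\vec\phi_N)$,
\begin{equation}
  \label{eq:zerofree}
  U + r_{\vec\phi_1} + \dotsb + r_{\vec\phi_N}
\end{equation}
is meromorphic and has no zeros in $\Sigma$.  In particular,
$r_{\vec\phi}$ is meromorphic for almost every $\vec\phi$.

Consider the closed disks $D \subset \Sigma$ with rational center and
radius.  We call $\vec\phi$ \textit{typical\/} if $r_{\vec\phi}$ is
meromorphic and if, for each such disk free of its poles and each
$\delta > 0$, the set of $\vec\phi'$ with $|r_{\vec\phi'} -
r_{\vec\phi}| < \delta$ on $D$ is not a null set.  Almost every
$\vec\phi$ is typical.  To see this, take $\delta$ rational, cover the
space of continuous functions on $D$ by countably many balls of
diameter less than $\delta$, and discard the $\vec\phi$ for which
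$r_{\vec\phi}$ lies in a ball whose preimage is null.

We claim that, for typical $\vec\phi$ and $\vec\psi$, the ratio
$r_{\vec\phi} / r_{\vec\psi}$ takes no negative real value in
$\Sigma$.  Suppose that it does.  It is then not constant, and by the
open mapping theorem it takes a value $-j'/j$, with $j$ and $j'$
positive integers, at a point $z_0$ that is not a pole of
$r_{\vec\phi}$, $r_{\vec\psi}$, or $U$.  The function $V = j
r_{\vec\phi} + j' r_{\vec\psi}$ has an isolated zero at $z_0$.  Choose
a disk $D$ around $z_0$, free of the poles of these three functions,
on whose boundary $|V| \geq V_0 > 0$.  Take $\delta < V_0 / [2 (j +
j')]$ and an integer $L > 2 \max_D |U| / V_0$.  We add $Lj$ objects
whose functions $r$ are within $\delta$ of $r_{\vec\phi}$ on $D$, and
$Lj'$ objects whose functions are within $\delta$ of $r_{\vec\psi}$.
A product of non-null sets is non-null, so we can do this in such a
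way that the sum \eqref{eq:zerofree} has no zeros.  But on $D$ this
sum differs from $LV$ by less than $L V_0$, and so it has a zero by
Rouch\'e's theorem.  This contradiction proves the claim.

The ratio, which omits the negative axis, can have neither zeros nor
poles.  Taking its principal logarithm, we find that
\begin{equation}
  \label{eq:logratio}
  \ln w(t \vec e - \vec\phi) - \ln w(t \vec e - \vec\psi)
\end{equation}
extends holomorphically to $\Sigma$, with imaginary part in $[-\pi,
\pi]$.  The derivative of such a function is bounded by $K / (h - |\im
z|)$.  Since $w$ is continuous, Montel's theorem extends these
statements to all $\vec\phi$ and $\vec\psi$.

Next we pass from differences to $\ln w$ itself.  Let $\Lambda(t) =
\ln w(t \vec e)$ and $\Delta_s(t) = \Lambda(t - s) - \Lambda(t)$.  The
bound on the derivative gives $|\Delta_1(t)| \leq K (1 + |t|)$, and
hence $|\Lambda(t)| \leq K (1 + t^2)$.  In turn, $|\Delta_s(z)| \leq K
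(1 + s^2)$ on each compact subset of $\Sigma$.  If $\gamma$ is the
standard normal density, then
\begin{equation}
  \Lambda(t) = \int \gamma(t - s) \Lambda(s) \, \diff s - \int
  \gamma(s) \Delta_s(t) \, \diff s \; .
\end{equation}
The first term is entire and the second is holomorphic in $\Sigma$.
Using the difference \eqref{eq:logratio} again, we see that
$\Lambda_{\vec\theta}(z) \equiv \ln w(\vec\theta + z \vec e)$ is
holomorphic in $\Sigma$ for every $\vec\theta$.

Finally, $w$ is even, so for real $h'$ the number
$\Lambda_{-\vec\theta}(\ii h') = \Lambda_{\vec\theta}(-\ii h')$ is the
complex conjugate of $\Lambda_{\vec\theta}(\ii h')$.  Their imaginary
parts differ by at most $\pi$, and thus $|\im \Lambda_{\vec\theta}(\ii
h')| \leq \pi/2$.  Replacing $\vec\theta$ by $\vec\theta + t \vec e$
extends this bound to the whole strip, and the maximum principle makes
it strict.  Hence $\re w(\vec\theta + z \vec e) > 0$ in $\Sigma$, as
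required.

\subsection{Optimal weight}
\label{sec:optimal}

Let $w$ be positive up to the height $h$.  We apply
Eq.~\eqref{eq:herglotz} to the even function $g(t) = w(t \vec e)$ and
average over $\pm t$:
\begin{equation}
  \label{eq:monotone}
  w(t \vec e) \cosh \frac{\pi t}{2h} = \int_{[-1,1]} \frac{\diff
  \mu(\tau)}{1 - \tau^2 \tanh^2(\pi t / 2h)} \; .
\end{equation}
The right-hand side is constant if $\mu$ is concentrated at $\tau =
0$, and increases strictly with $|t|$ otherwise.  In particular $w(t
\vec e) \geq w(0) \sech(\pi t / 2h)$.  Since $w$ vanishes at infinity,
$h$ cannot be arbitrarily large.  Thus $\ell(\vec e)$ is finite and,
when it is positive, we can take $h = \ell(\vec e)$ in
Eq.~\eqref{eq:monotone}.

For an isotropic weight $w = g(|\vec\theta|)$, it is enough to check
positivity on the profile $g$.  The even extension of $g$ is a
holomorphic function of $r^2$, and at the point $\vec x + \ii h' \vec
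e$ we have $r^2 = |\vec x|^2 - h'^2 + 2 \ii h' \vec x \cdot \vec e$.
Then $|r^2| \leq |\vec x|^2 + h'^2$, so that
\begin{equation}
  2 (\im r)^2 = |r^2| - \re (r^2) \leq 2 h'^2 \; ,
\end{equation}
and $r$ stays in the strip.  The profile $\sech(\pi r / 2h)$ has
positive real part for $|\im r| < h$ and a pole at $\ii h$.  Its
damping length is therefore exactly $h$, in every direction and in
every dimension.

\subsection{Final results}
\label{sec:summary}

Under hypotheses 1--3 we have proved the following statements.
\begin{itemize}
\item[(\textit{i\/})] If $w$ is a Gaussian of dispersion $a$ and
  $\rho$ satisfies Eq.~\eqref{eq:mean}, then $\ln \Pw(\vec k) = -(1 +
  o(1)) \Phi(k)$ as $k \to \infty$, uniformly in $\vec\theta_0$ and in
  the direction of $\vec k$, where
  \begin{equation}
    \label{eq:final}
    \Phi(k) = (M + 1) (\bar\rho \omega)^{\frac{1}{M+1}} \biggl(
    \frac{\pi a^2 k}{M} \biggr)^{\frac{M}{M+1}} \; .
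  \end{equation}
\item[(\textit{ii\/})] The damping length $\ell(\vec e)$ is the
  largest height up to which $w$ is positive, and is zero if there is
  no such height.  It depends on neither $\rho$ nor $\vec\theta_0$.
\item[(\textit{iii\/})] If $\ell(\vec e) > 0$, then $w(t \vec e)
  \cosh[\pi t / 2 \ell(\vec e)]$ is non-decreasing in $|t|$.
  Consequently, if FWHM is twice the smallest $t > 0$ at which $w(t
  \vec e) = w(0)/2$, then
  \begin{equation}
    \label{eq:fwhm}
    \ell(\vec e) \leq \frac{\pi}{4 \ln(2 + \sqrt 3)} \, \mathrm{FWHM}
    \simeq 0.596 \, \mathrm{FWHM} \; .
  \end{equation}
  An isotropic weight gives equality if and only if it is proportional
  to $\sech(\pi |\vec\theta| / 2 \ell)$.
\end{itemize}

\section{Properties}
\label{sec:properties}

\subsection{Average map}
\label{sec:average-map}

The slow tail \eqref{eq:final} cannot be seen in the average map.  We
show this for a Gaussian weight on the plane with constant $\rho$,
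again setting $a = 1$ and taking $\vec\theta_0 = 0$.

Let $y$ be the total weight, at a given point, of the objects with $n
\geq 1$.  The individual weights form a Poisson process on $(0,1)$
with density $\alpha / w$, where $\alpha = 2 \pi \rho$, so $y$ follows
a generalized Dickman law.  For $y_0 \leq 1$, all weights are below
$y_0$ with probability $y_0^\alpha$, and given this event $y / y_0$ is
distributed as $y$.  Hence $\Pr(y \leq y_0) = y_0^\alpha \Pr(y \leq
1)$.  With $\zeta = |\vec x|^2 / 2$, we can then write $w_\mathrm{eff}
= \langle 1 / (1 + y \e^\zeta) \rangle$ as
\begin{equation}
  \label{eq:weff}
  w_\mathrm{eff} = \alpha \Pr(y \leq 1) \, \e^{-\alpha \zeta}
  \int_{-\infty}^\zeta \frac{\e^{\alpha v} \, \diff v}{1 + \e^v} +
  \biggl\langle \frac{\mathrm{H}(y - 1)}{1 + y \e^\zeta} \biggr\rangle
  \; ,
\end{equation}
where $\mathrm{H}$ is the Heaviside function.  Both terms are
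holomorphic on the union of the half-plane $\re \zeta > 0$ and the
strip $|\im \zeta| < \pi$.  For $\re \zeta \geq 1$ they are bounded by
$K |\zeta| \e^{-\min(\alpha, 1) \re \zeta}$.

At the point $\vec x + \ii h \vec e$ we have $\zeta = (|\vec x|^2 -
h^2)/2 + \ii h \vec x \cdot \vec e$, so $\re \zeta \leq 0$ implies
$|\im \zeta| \leq h^2$.  The Fourier integral can thus be shifted to
any height $h < \sqrt\pi$.  Restoring $a$, we obtain
\begin{equation}
  \label{eq:signal}
  \Ft[w_\mathrm{eff}](\vec k) = O\bigl( \e^{-h k} \bigr) \quad
  \text{for every $h < \sqrt\pi \, a$} \; .
\end{equation}
The average signal is therefore damped at least exponentially, while
the noise is not.  In particular, the autocorrelation of
$w_\mathrm{eff}$, which bounds $T_\sigma$ from below [LS03, Eq.~(51)],
accounts for an exponentially small fraction of the noise power at
large $k$.

\subsection{Two-point correlation function}
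\label{sec:two-point}

\subsubsection{Small separations}

Let $\rho$ and $\sigma$ be constant, and expand $T_\sigma$ in powers
of the separation $t$ along $\vec e$.  The moduli of the terms add up
to a multiple of $\int \cosh(t \vec k \cdot \vec e) \, \Pw \, \diff^M
k$.  Hence, whenever the Taylor series exists, its radius of
convergence is $2 \ell(\vec e)$.  For a Gaussian weight, $T_\sigma$ is
infinitely differentiable by Eq.~\eqref{eq:final}, but its Taylor
series diverges for every $t \neq 0$, however large the density.

\subsubsection{Scaling and high densities}

On the plane, the weight number of LS03 for a Gaussian at density
$\bar\rho$ is $\mathcal N = 4 \pi \bar\rho a^2$.  In terms of this
number,
\begin{equation}
  \label{eq:plane}
  \Phi \simeq 2.55 \, \mathcal N^{1/3} (ka)^{2/3} \; , \qquad
  R_k = a \biggl( \frac{2 \pi k a}{\mathcal N} \biggr)^{1/3} \; .
\end{equation}
A comparison with the high-density exponent $(ka)^2$ shows that the
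limits $k \to \infty$ and $\rho \to \infty$ do not commute.  Our
derivation uses voids with $R_k \gg a$, and we have not estimated how
fast the limit is approached.  For large $\mathcal N$, the result
concerns a very small part of the total variance.

Only the mean density enters $\Phi$, because the relevant voids grow
without bound.  For example, the densities $1$ and $1 - (\cos x)/2$
considered in Fig.~1 of LS03 lead to the same $\Phi$ when both are
used with the same Gaussian $w$.

\subsubsection{Other weight functions}

By statement (\textit{iii\/}), every weight that falls faster than all
exponentials has $\ell = 0$.  Broad wings, instead, are useful.  For
the Moffat profile $(1 + r^2 / r_0^2)^{-n}$, with $n \geq 1$ and $n >
M/2$, the largest phase on the line $\im r = h < r_0$ is $n \arcsin(h
/ r_0)$.  Hence
\begin{equation}
  \ell = r_0 \sin(\pi / 2n) \; .
\end{equation}
For $n = 2$ this is $0.549 \, \mathrm{FWHM}$, close to the limit
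\eqref{eq:fwhm}.  The ratio $\ell / \mathrm{FWHM}$ tends to zero as $n
\to \infty$, when the profile approaches a Gaussian.

\subsubsection{Finite fields}

Inequality \eqref{eq:strip} holds for each catalogue separately, and
so it is unaffected by edges, masks, or clustering.  Let $w$ be
positive up to the height $h$, and let $f$, $\sigma$, and $\rho$ be
bounded.  Then, on any field, the average map, $T_\sigma$, and
$T_\mathrm{P}$ are built from averages of uniformly bounded
holomorphic functions on every narrower strip.  They therefore extend
holomorphically along $\vec e$, in each argument, to $|\im z| < h$.

For a Gaussian the size of the field matters.  If the field has width
$L$ along $\vec e$, the $u_n$ lie in an interval of length $L$, and
Eq.~\eqref{eq:cont} gives
\begin{equation}
  | p(\vec x + \ii h \vec e) | \leq \frac{p(\vec x)}{\cos(h L / 2
  a^2)} \quad \text{for $|h| < \pi a^2 / L$} \; .
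\end{equation}
No wider strip works for all catalogues, since two objects alone
produce a pole at the height $\pi a^2 / |u_0 - u_1|$.  A finite field
thus restores a strip of analyticity, but one that shrinks to zero as
the field grows.

\section{Conclusion}
\label{sec:conclusion}

We have studied the small-scale measurement noise of the moving
average \eqref{eq:map}, for Poisson locations on an infinite field and
under hypotheses 1--3.  A Gaussian weight turns each large void into a
sharp step.  For densities with a uniform mean, these steps give the
noise power the stretched exponential tail \eqref{eq:final}.
Exponential damping occurs exactly when the weight keeps a positive
real part in a complex strip, and its rate is then the same at all
densities.  At a given FWHM, the isotropic weight with the fastest
damping is the hyperbolic secant.  These limits apply to the estimator
\eqref{eq:map} itself, and not to a map that is convolved again
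afterwards.  We have not determined the tail of the Poisson noise for
a Gaussian weight, or the effect of clustering on
Eq.~\eqref{eq:final}.

\appendix

\section{Estimates for a large void}
\label{sec:void}

Here we prove Eqs.~\eqref{eq:PrE}--\eqref{eq:spread}, with the
notation of Sect.~\ref{sec:lower}.

\subsection{Probability of the configuration}
\label{sec:probability}

The probability of (a) is the expected number of objects within
$k^{-3}$ of $R \vec e$, multiplied by the probability that the ball
$|\vec\theta| < R_1$ is empty.  By Eq.~\eqref{eq:mean}, this product
is bounded below as in Eq.~\eqref{eq:PrE}.  Conditions (b) and (c)
concern only outer objects and are independent of (a).  It is thus
enough to show that their probabilities tend to one.

For (b), consider the balls of radius $\frac14 \ln^2 |\vec m|$,
centered on points $\vec m \in \mathbb Z^M$, that lie in the region
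$|\vec\theta| \geq R_1$.  Given $\vec y$ in that region, move it
radially outward by $\frac12 \ln^2 |\vec y|$ and take the nearest
$\vec m$.  For large $R$, the corresponding ball lies in the region
and within $\ln^2 |\vec y|$ of $\vec y$.  Hence (b) holds if none of
these balls is empty.  The probability that one is empty is at most
$\sum_{|\vec m| \geq R_1} \exp(-c \ln^2 |\vec m|)$, which tends to
zero.

If (c) fails for some $r \in [j, j+1)$, with $j$ an integer, then the
ball of radius $j + 1$ holds more than $j^{M+2}$ objects.  By Markov's
inequality this has probability at most $K j^{-2}$, and the sum over
$j > R_1 - 1$ tends to zero.

\subsection{Weight of the outer objects}
\label{sec:outer}

In the cylinder $|\vec x|$ and $|\vec y(\vec x)|$ are at most $2k$,
and $\ln k = O(\ln R)$.  By (b), some outer object lies within $d +
\ln^2(2k)$ of $\vec x$, which gives the lower bound in
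Eq.~\eqref{eq:W}.

By (c), the objects with $|\vec\theta_n| > 4k$ contribute
$O(\e^{-k^2})$ both to $W$ and to the sum in Eq.~\eqref{eq:spread}.
This is $o(W)$, since $k \gg R$.  There are at most $(4k)^{M+2}$ other
outer objects, each of weight at most $\e^{-d^2/2}$.  This gives the
upper bound in Eq.~\eqref{eq:W}.

For Eq.~\eqref{eq:spread}, let $\lambda = \min(|\vec x| / R_1, 1) \geq
\varepsilon / 4$, so that $\vec x = \lambda \vec y$.  For every
$\vec\theta$ we have the identity
\begin{equation}
  |\vec\theta - \vec x|^2 = d^2 + \lambda |\vec\theta - \vec y|^2 + (1
  - \lambda) \bigl( |\vec\theta|^2 - R_1^2 \bigr) \; .
\end{equation}
An outer object with $|\vec\theta_n - \vec y| > R^{2/3}$ therefore has
weight at most $\exp(-d^2/2 - \varepsilon R^{4/3} / 8)$.  For
$|\vec\theta_n| \leq 4k$, both the number of such objects and their
distances from $\vec y$ are bounded by powers of $R$.  By
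Eq.~\eqref{eq:W}, they contribute $o(W)$ to the sum in
Eq.~\eqref{eq:spread}.  The remaining objects contribute at most
$R^{2/3} W$, and Eq.~\eqref{eq:spread} follows.

\begin{thebibliography}{}

\bibitem[Ciosek et al.(2026)]{Ciosek} Ciosek, K., Rafiee, B.,
  Ghiassian, S., \& Felicioni, N. 2026, The Minimax Rate of Perturbed
  Second-Order Calibration, arXiv:2605.07808

\bibitem[Frisch \& Morf(1981)]{FM81} Frisch, U., \& Morf, R. 1981,
  Phys. Rev. A, 23, 2673

\bibitem[Katznelson(2004)]{Katznelson} Katznelson, Y. 2004, An
  Introduction to Harmonic Analysis, 3rd edn. (Cambridge University
  Press)

\bibitem[Kraichnan(1967)]{Kraichnan} Kraichnan, R. H. 1967, Phys.
  Fluids, 10, 2080

\bibitem[Last \& Penrose(2017)]{LP17} Last, G., \& Penrose, M. 2017,
  Lectures on the Poisson Process (Cambridge University Press)

\bibitem[Lifshitz(1964)]{Lifshitz} Lifshitz, I. M. 1964, Adv. Phys.,
  13, 483

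\bibitem[Lombardi \& Schneider(2001)]{LS01} Lombardi, M., \&
  Schneider, P. 2001, A\&A, 373, 359

\bibitem[Lombardi \& Schneider(2002)]{LS02} Lombardi, M., \&
  Schneider, P. 2002, A\&A, 392, 1153

\bibitem[Lombardi \& Schneider(2003)]{LS03} Lombardi, M., \&
  Schneider, P. 2003, Smooth maps from clumpy data: generalizations,
  arXiv:astro-ph/0306202 (LS03)

\bibitem[Rudin(1987)]{Rudin} Rudin, W. 1987, Real and Complex
  Analysis, 3rd edn. (McGraw-Hill)

\bibitem[van Waerbeke(2000)]{vW00} van Waerbeke, L. 2000, MNRAS, 313,
  524

\end{thebibliography}

\end{document}
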